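# Information Forces Asymmetry between the Two KL Covertness Constraints over AWGN Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask how close the two Kullback-Leibler (KL) divergences $\mathcal D(p_1\|p_0)$ and $\mathcal D(p_0\|p_1)$ can be when the hidden signal carries information. Here $p_0$ and $p_1$ are the densities of the warden's observation without and with a transmission. Considering additive white Gaussian noise, we prove
$$\mathcal D(p_1\|p_0)-\mathcal D(p_0\|p_1)\ge N\,\Gamma(R_w)$$
for every blocklength $N$ and every input with finite second moment. The quantity $R_w$ is the mutual information per channel use at the warden, and $\Gamma$ is an explicit function, asymptotic to $\frac43R_w^3$ at low rate and to $e^{R_w}$ at high rate. At each positive rate, the bound is attained as $N\to\infty$ by capacity-achieving equal-energy codes, but not by Gaussian signalling. More generally, for all noise levels and all orders in $(0,1]$, we find the largest limiting Rényi divergence per channel use from $p_0$ to $p_1$ at a given power and a given mutual information at the receiver. When the receiver is no noisier than the warden, we obtain the whole limiting region of the rate and the two KL divergences. In that case we also prove that an energy detector achieves the optimal detection error exponent against every capacity-achieving equal-energy code, even if the warden knows the codebook.

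## I. Introduction

A wireless transmission can disclose the presence and activity of a user even when its content is encrypted. Covert communication addresses this by requiring that a warden (Willie) be unable to tell whether a transmitter (Alice) is sending to a receiver (Bob). Over additive white Gaussian noise (AWGN) channels, the amount of information that can be hidden in this way obeys a square root law [2]–[4].

Willie's error probability is hard to compute, so it is usually controlled through a KL divergence between the noise density $p_0$ and the signal-plus-noise density $p_1$. The *reverse* divergence $\mathcal D(p_0\|p_1)$ was used in [2], and the *forward* divergence $\mathcal D(p_1\|p_0)$ in [3], [4]. The two give the same covert capacity over noncoherent Rayleigh fading [5]. Yan, Cong, Hanly and Zhou [1] showed that the choice nevertheless affects signal design over AWGN channels: Gaussian signalling is optimal under the forward constraint and need not be under the reverse one. They also proved $\mathcal D(p_0\|p_1)\le\mathcal D(p_1\|p_0)$ for Gaussian signalling, and left other inputs open.

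The starting point of this work is that the difference in [1] depends on the mutual information alone. For Gaussian signalling that conveys $R_w$ nats per channel use to Willie,
$$\mathcal D(p_1\|p_0)-\mathcal D(p_0\|p_1)=N(\sinh 2R_w-2R_w).\tag{1}$$
By contrast, a deterministic signal carries no information and has equal divergences, however strong it is. This suggests our question: *how much asymmetry does a given amount of information force, and which signals have the least?*

The closest earlier result gives the sign of the difference. Chen [6] proved that $\lambda\mapsto\lambda^{-1}\log\mathbb E\,e^{\lambda F(\mathbf g)}$ is convex when $F$ is a convex function of a Gaussian vector $\mathbf g$ with all exponential moments. For a bounded input, take $F=\log(p_1/p_0)$. The function then equals $-\mathcal D(p_0\|p_1)$ at $0$, and has value $0$ and slope $\mathcal D(p_1\|p_0)$ at $1$. Hence the ordering in [1] holds for such inputs, and we do not claim this ordering as new. Lee and Ma [7] compare KL and Hellinger divergences of Gaussian mixtures in terms of a peak amplitude. Neither result involves the information carried.

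A second related line of work couples a signal with Gaussian noise. Bai, Wu and Özgür [8] proved a sharp information-constrained transport inequality in terms of the entropy power of the signal, which is zero for every codebook. The works [9]–[12] relate Gaussian widths, soft maxima and transport costs to estimation error or mutual information. On the coding side, output statistics of good codes were studied in [13], [14], and detection exponents of random codes in [15], [16]. An offset codebook, similar to the one we use, solves the red alert problem [17], whose exponent is a divergence in the forward direction. To our knowledge, none of these works answers the question above.

Considering AWGN at Bob and Willie and inputs with finite second moment, our contributions are as follows.

- We prove that the difference between the two divergences is at least $N\Gamma(R_w)$ at every blocklength. The bound is asymptotically attained at every rate, and is strictly below (1) for $R_w>0$ (Theorem 1).
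- We bound the Rényi divergence from $p_0$ to $p_1$, of any order in $(0,1]$, in terms of Alice's power and Bob's mutual information (Theorem 2). For all noise levels, every capacity-achieving sequence of equal-energy codes meets this bound to first order in $N$ (Theorem 3).
- We determine the limiting region of power, rate and reverse divergence for all noise levels. When Bob is no noisier than Willie, we also determine the limiting region of rate and both KL divergences (Theorem 4).
- When Bob is no noisier than Willie, we show that knowing a capacity-achieving equal-energy code does not improve Willie's error exponent over energy detection (Corollary 4).

Section II gives the model. Section III proves the bounds for arbitrary signalling, and Section IV shows that good codes attain them. Section V derives the regions, Section VI gives numerical values, and Section VII concludes.

*Notation:* Logarithms are natural. The vectors $\mathbf g,\mathbf g'$ are standard Gaussian in $\mathbb R^N$, independent of each other and of the input. Expectation under $p_0$ is written $\mathbb E_0$. At $a=0$, the expression $a^{-1}\log(1+ax)$ means $x$.

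## II. System Model

### A. Channel Model

Alice sends a random vector $\mathbf x\in\mathbb R^N$ with $\mathbb E\|\mathbf x\|^2<\infty$. Its entries may be dependent, so codebooks are included. Bob observes $\mathbf z=\mathbf x+\mathbf n_b$, and Willie's noise is $\mathbf n_w$. The noises are white Gaussian with variances $\sigma_b^2$ and $\sigma_w^2$, and are independent of $\mathbf x$. We rescale so that $\sigma_w=1$, and write
$$b=\frac{\sigma_w^2}{\sigma_b^2},\qquad S=\frac{\mathbb E\|\mathbf x\|^2}{N}.$$
Thus $b\ge1$ means that Bob is no noisier than Willie.

### B. Binary Hypothesis Testing at Willie

Willie knows the law of $\mathbf x$ and tests $\mathcal H_0:\mathbf y=\mathbf n_w$ against $\mathcal H_1:\mathbf y=\mathbf x+\mathbf n_w$. His likelihood ratio is
$$L(y)=\frac{p_1(y)}{p_0(y)}=\mathbb E\,e^{\langle\mathbf x,y\rangle-\|\mathbf x\|^2/2}.\tag{2}$$
The least sum of his two error probabilities is $\xi^*=\mathbb E_0\min\{1,L\}$.

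For $0<a<1$, the Rényi divergence of order $1-a$ is
$$\mathcal D_{1-a}(p_0\|p_1)=-\frac1a\log\mathbb E_0L^a .$$
For $a=0$ it is the reverse KL divergence $\mathcal D(p_0\|p_1)=-\mathbb E_0\log L$.

### C. Mutual Information

Under $\mathcal H_1$, define
$$R=\frac{I(\mathbf x;\mathbf z)}N,\qquad R_w=\frac{I(\mathbf x;\mathbf y)}N,\qquad P=\frac{e^{2R}-1}{b}.\tag{3}$$
The quantity $P$ is the power that Gaussian signalling needs to give Bob the rate $R$. The maximum entropy property [24] gives $P\le S$ and $e^{2R_w}-1\le S$.

Averaging the divergence from $\mathcal N(\mathbf x,I)$ to $p_0$ over $\mathbf x$ gives the standard identity
$$\mathcal D(p_1\|p_0)=N\left(\tfrac12S-R_w\right).\tag{4}$$
The forward divergence is therefore fixed by power and information. Our task is to control the reverse divergence by the same two quantities.

## III. Difference between the Two Divergences for Arbitrary Signalling

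For $r\ge0$, let
$$\Gamma(r)=u-\tfrac12\log(1+u)-r,\qquad\text{where }u\ge0\text{ solves }1+u+u^2=e^{2r}.\tag{5}$$

**Theorem 1.** *For every $N$ and every input with finite second moment,*
$$\mathcal D(p_1\|p_0)-\mathcal D(p_0\|p_1)\ge N\,\Gamma(R_w).\tag{6}$$
*For every $r>0$, there are inputs with $N\to\infty$ and $R_w\to r$ for which the left side, divided by $N$, tends to $\Gamma(r)$. Moreover, $0<\Gamma(r)<\sinh2r-2r$.*

We deduce (6) from a more general bound. Fix $a\in[0,1)$ and $P,b>0$. Let $u_a(P)$ be the positive root of $u(1+u)=P(1+au)$, and note that $u_a(P)\le P$. Define
$$u=\min\{u_a(P),\,bP\},\qquad t=\min\{\tau\ge a:\ u(1+u)\le P\tau(\tau+au)\}.\tag{7}$$
Since $0<u\le u_a(P)$, we have $t>0$ and $a\le t\le1$. Put
$$\Psi_a(P,b)=\frac12\left[\frac1a\log\Big(1+\frac{au}t\Big)+\frac{(t-a)u}{t(t+au)}-\log(1+u)\right],\tag{8}$$
and $\Psi_a(0,b)=0$. The function $\Psi_a$ is continuous in $P>0$. For the KL divergence, (8) reduces to
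$$\Psi_0(P,b)=\sqrt{\frac{Pu}{1+u}}-\frac12\log(1+u),\qquad u=\min\Big\{\frac{\sqrt{1+4P}-1}2,\,bP\Big\},\tag{9}$$
which is also continuous at $P=0$.

**Theorem 2.** *For every $N$, every $b>0$, every $a\in[0,1)$ and every input with finite second moment,*
$$\mathcal D_{1-a}(p_0\|p_1)\le N\left[\frac{1-a}2S-\Psi_a(P,b)\right],\tag{10}$$
*where $P$ is given by (3).*

The proof has two steps. Section III-A bounds the divergence by a weighted integral of the minimum mean-square error (MMSE). Section III-B chooses the weight so that only Bob's mutual information remains.

### A. Coupling the Signal with Gaussian Noise

Let $W$ be a standard Brownian motion in $\mathbb R^N$, independent of $\mathbf x$. Define
$$Y_s=s\mathbf x+W_s,\qquad \hat{\mathbf x}_s=\mathbb E[\mathbf x\mid Y_{[0,s]}],\qquad M(s)=\mathbb E\|\mathbf x-\hat{\mathbf x}_s\|^2 .$$
We use three known facts.

**(F1)** [18], [19]. We have
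$$J(s):=I(\mathbf x;Y_{[0,s]})=I(\mathbf x;\sqrt s\,\mathbf x+\mathbf g)=\frac12\int_0^sM(r)\,dr.$$
In particular, $J(1)=NR_w$ and $J(b)=NR$.

**(F2)** [20, Ch. 7]. The innovation process $B_s=Y_s-\int_0^s\hat{\mathbf x}_r\,dr$ is a standard Brownian motion in the filtration of $Y$.

**(F3)** [21, Prop. 1]. Let $f$ be progressively measurable for a filtration in which $B$ is a Brownian motion. Then the law of $(B_s+\int_0^sf_r\,dr)_{s\le T}$ has KL divergence at most $\frac12\mathbb E\int_0^T\|f_r\|^2dr$ from Wiener measure.

**Lemma 1.** *Let $c:[0,T]\to(0,\infty)$ be continuous and nonincreasing, with $\int_0^Tc^2=1$. Then, for $a\in[0,1)$,*
$$\mathcal D_{1-a}(p_0\|p_1)\le\frac{1-a}2NS-\frac12\int_0^T\big(2c(s)-1-ac(s)^2\big)M(s)\,ds.\tag{11}$$

*Proof:* Define
$$\mathbf v=\int_0^Tc(s)\big[dB_s+a\,c(s)\hat{\mathbf x}_s\,ds\big],\qquad A=\int_0^Tc(s)^2\,\mathbb E\|\hat{\mathbf x}_s\|^2ds .$$
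Since $\mathbb E\|\hat{\mathbf x}_s\|^2=NS-M(s)$, we have $A=NS-\int_0^Tc^2M$.

The map $w\mapsto\int_0^Tc\,dw$ is continuous on path space and sends Wiener measure to $p_0$. The vector $\mathbf v$ is also a function of $Y_{[0,T]}$. Hence (F1)–(F3) and data processing give
$$\mathcal D(P_{\mathbf v}\|p_0)\le\frac{a^2}2A,\qquad I(\mathbf x;\mathbf v)\le\frac12\int_0^TM.\tag{12}$$

Next, $dB_s=dW_s+(\mathbf x-\hat{\mathbf x}_s)ds$, and $W$ is independent of $\mathbf x$. We also have $\mathbb E\langle\mathbf x,\mathbf x-\hat{\mathbf x}_s\rangle=M(s)$ and $\mathbb E\langle\mathbf x,\hat{\mathbf x}_s\rangle=\mathbb E\|\hat{\mathbf x}_s\|^2$. Therefore
$$\mathbb E\langle\mathbf x,\mathbf v\rangle=\int_0^TcM+aA.\tag{13}$$

The variable $\log L(\mathbf v)$ is integrable, because $\mathbb E\|\mathbf v\|^2<\infty$ and
$$\langle\mathbb E\mathbf x,y\rangle-NS/2\le\log L(y)\le\|y\|^2/2.$$
Apply the Gibbs inequality $\log\int e^F d\mu\ge\int F\,d\nu-\mathcal D(\nu\|\mu)$ to (2), with $\mu$ the law of $\mathbf x$ and $\nu$ its conditional law given $\mathbf v$. Averaging over $\mathbf v$ yields
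$$\mathbb E\log L(\mathbf v)\ge\mathbb E\langle\mathbf x,\mathbf v\rangle-\frac{NS}2-I(\mathbf x;\mathbf v).\tag{14}$$

For $a>0$, the Gibbs inequality with $F=a\log L$, $\mu=p_0$ and $\nu=P_{\mathbf v}$, together with (12), gives
$$-\mathcal D_{1-a}(p_0\|p_1)\ge\mathbb E\log L(\mathbf v)-\frac a2A.$$
This also holds for $a=0$, since then $\mathbf v\sim p_0$. Substituting (12)–(14), we obtain
$$-\mathcal D_{1-a}(p_0\|p_1)\ge\int_0^T\Big(c-\frac12\Big)M+\frac a2A-\frac{NS}2,$$
which is (11). ∎

The use of a controlled Brownian motion follows [6], [21], and the process $Y$ is that of stochastic localization [22]. The choice $c\equiv1$, $T=1$ gives $\mathcal D_{1-a}(p_0\|p_1)\le(1-a)\mathcal D(p_1\|p_0)$, which is what the convexity in [6] provides. The improvement comes from letting $c$ depend on the information revealed so far.

### B. Choice of the Weight

Let $\theta(s)=e^{2J(s)/N}-1$. By (F1), $\theta$ is nondecreasing and locally absolutely continuous, with $\theta(0)=0$ and
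$$M(s)\,ds=\frac{N\,d\theta(s)}{1+\theta(s)}.\tag{15}$$
The next lemma is Bergmans' entropy power argument [23].

**Lemma 2.** *For $0\le s\le b$, we have $\theta(s)\ge Ps$.*

*Proof:* Put $\kappa=s/b$. The vector $\sqrt s\,\mathbf x+\mathbf g$ has the law of $\sqrt\kappa(\sqrt b\,\mathbf x+\mathbf g)+\sqrt{1-\kappa}\,\mathbf g'$, and its entropy power is $1+\theta(s)$. The entropy power inequality gives $1+\theta(s)\ge\kappa(1+bP)+1-\kappa=1+Ps$. ∎

*Proof of Theorem 2:* If $P=0$, apply Lemma 1 with $c\equiv1$ and $T=1$. Otherwise, take $u$ and $t$ from (7), and set
$$k=\frac{t-a}{1+u},\qquad\phi(\vartheta)=\frac1{a+k(1+\vartheta)}\quad(0\le\vartheta\le u).$$
The function $\phi$ is positive and nonincreasing, with $\phi(u)=1/t$. By (7),
$$\int_0^u\phi^2=\frac{u(1+u)}{t(t+au)}\le P.\tag{16}$$

We choose the weight
$$c(s)=\phi\big(\min\{\theta(s),u\}\big).$$
Since $u/P\le b$, Lemma 2 shows that $\theta$ first reaches $u$ at a time $T_0\le u/P$. It also shows that $c(s)\le\phi(Ps)$ on $[0,T_0]$. Hence
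$$\int_0^{T_0}c^2\le\int_0^{u/P}\phi(Ps)^2ds\le1.\tag{17}$$

After $T_0$ the weight equals $1/t$, so there is a $T\ge T_0$ with $\int_0^Tc^2=1$. On $[T_0,T]$,
$$2c-1-ac^2=\frac{2t-t^2-a}{t^2}\ge0,$$
because $a\le t\le1$. We may therefore discard this interval in (11).

On $[0,T_0]$ we change variables by (15), and use $a\phi^2=\phi-k(1+\vartheta)\phi^2$. This gives
$$\frac1N\int_0^{T_0}(2c-1-ac^2)M\,ds=\int_0^u\left[\frac{\phi}{1+\vartheta}+k\phi^2-\frac1{1+\vartheta}\right]d\vartheta.\tag{18}$$
Direct integration gives
$$\int_0^u\frac{\phi}{1+\vartheta}\,d\vartheta=\frac1a\log\Big(1+\frac{au}t\Big).\tag{19}$$
By (16) and (19), the right side of (18) equals $2\Psi_a(P,b)$. Lemma 1 now gives (10). ∎

*Proof of Theorem 1, except attainment:* The statement does not involve Bob, so we may take $b=1$. Then $R=R_w$, and for $a=0$ we have $u(1+u)=P=e^{2R_w}-1$. Thus $\Psi_0(P,1)=u-\frac12\log(1+u)=\Gamma(R_w)+R_w$. Subtracting (10) from (4) gives (6).

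Differentiating (5) with respect to $u$ gives
$$\Gamma(0)=0,\qquad\Gamma'(r)=\frac{u^2}{1+u}.\tag{20}$$
The derivative of $\sinh2r-2r$ is $p^2/(1+p)$, where $p=e^{2r}-1=u+u^2$. Since $p>u>0$ for $r>0$, the strict inequalities follow. Attainment is proved in Section IV-A. ∎

### C. Two Consequences

By (20), $\Gamma$ is increasing and convex. As $r\to0$, we have $u=2r+O(r^2)$, so $\Gamma(r)=\frac43r^3+O(r^4)$. As $r\to\infty$, (5) gives $\Gamma(r)\sim e^r$, whereas the Gaussian value in (1) grows like $e^{2r}/2$.

**Corollary 1.** *Fix $\Delta>0$. Among inputs with finite second moment whose two KL divergences differ by at most $\Delta$, the supremum of $I(\mathbf x;\mathbf y)$ is*
$$(1+o(1))\,(3\Delta/4)^{1/3}N^{2/3}\qquad(N\to\infty).$$

*Proof:* By (6), $\Gamma(R_w)\le\Delta/N$. This forces $R_w\to0$ and gives the upper bound. Gaussian signalling attains it by (1), since $\sinh2r-2r\sim\frac43r^3$. ∎

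**Corollary 2.** *For every input with finite second moment and every $0<r\le R$, there is a coupling of $\mathbf x$ with $\mathbf v\sim\mathcal N(0,I)$ such that*
$$I(\mathbf x;\mathbf v)\le Nr,\qquad\mathbb E\langle\mathbf x,\mathbf v\rangle=N\sqrt{P(1-e^{-2r})}.$$

*Proof:* Construct $c$ and $T_0$ as above, with $a=0$, $u=e^{2r}-1\le bP$ and $t=\sqrt{u(1+u)/P}$. The estimate (17) does not use $t\le1$. Let $\mathbf v$ be $\int_0^{T_0}c\,dB$ plus an independent white Gaussian vector that brings the covariance to $I$. Then $I(\mathbf x;\mathbf v)\le J(T_0)=Nr$. As in (13), (15) and (19), the correlation is $\int_0^{T_0}cM=Nu/t$. ∎

The inequality in [8, Thm. 2.2] gives this correlation with the entropy power of $\mathbf x$ in place of $P$. By the entropy power inequality, $P$ is at least that entropy power. Thus Corollary 2 strengthens [8] for $r\le R$, and it remains informative for discrete inputs.

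## IV. Covert Communications with Capacity-Achieving Codes

In this section $P>0$ is a fixed power. A *good code sequence* consists of codebooks of $K_N$ equiprobable codewords, each with $\|x\|^2=NP$, such that
$$\frac1N\log K_N\to\frac12\log(1+bP)$$
and Bob's average error probability tends to zero. Such sequences exist [26]. By Fano's inequality, $R\to\frac12\log(1+bP)$, so the quantity in (3) tends to this fixed $P$.

**Theorem 3.** *For every $b>0$, every good code sequence and every $a\in[0,1)$,*
$$\lim_{N\to\infty}\frac1N\mathcal D_{1-a}(p_0\|p_1)=\frac{1-a}2P-\Psi_a(P,b).\tag{21}$$

### A. A Matching Lower Bound

The following lemma uses Gallager's device of raising a sum to a power [25].

**Lemma 3.** *Let $\mathbf x$ be uniform on $K$ codewords with $\|x\|^2=NP$. Let $a\in[0,1)$, $t\in(0,1]$ and $q>0$ satisfy $a\le t$ and $atq<1$. Put $\pi_N=\Pr(q\|\mathbf g\|^2\ge NP)$. Then*
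$$-\mathcal D_{1-a}(p_0\|p_1)\le\Big(\frac1t-1\Big)\log K-\frac{NP}2-\frac{\log\pi_N}t-\frac N{2a}\log(1-atq).\tag{22}$$
*For $t=1$, the bound holds for every input on this sphere, and also for the divergence between the two laws of $\|\mathbf y\|$.*

*Proof:* Let $\chi(\rho)=\mathbb E\,e^{\rho\omega_1}$, where $\omega$ is uniform on the unit sphere. By symmetry, $\chi$ is increasing on $[0,\infty)$. Consequently,
$$e^{t^2q\|y\|^2/2}=\mathbb E\,\chi\big(t\sqrt q\,\|\mathbf g\|\,\|y\|\big)\ge\pi_N\,\chi\big(t\sqrt{NP}\,\|y\|\big).$$
Use $(\sum_i w_i)^t\le\sum_iw_i^t$ in (2), and average over the direction of $\mathbf y$. We obtain
$$\mathbb E_0\big[L^t\,\big|\,\|\mathbf y\|\big]\le K^{1-t}e^{-tNP/2}\chi\big(t\sqrt{NP}\,\|\mathbf y\|\big)\le\frac{K^{1-t}e^{-tNP/2}}{\pi_N}\,e^{t^2q\|\mathbf y\|^2/2}.$$

Now apply conditional Jensen's inequality to the concave map $w\mapsto w^{a/t}$, or to $\log w$ if $a=0$. Since $\mathbb E_0e^{atq\|\mathbf y\|^2/2}=(1-atq)^{-N/2}$ and $\mathbb E_0\|\mathbf y\|^2=N$, we obtain (22).

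For $t=1$, the conditional expectation equals
$$\bar L=e^{-NP/2}\chi\big(\sqrt{NP}\,\|\mathbf y\|\big)\tag{23}$$
for every input on the sphere. This is the likelihood ratio of $\|\mathbf y\|$, and the same estimate applies to it. ∎

*Proof of Theorem 3:* Theorem 2 and the continuity of $\Psi_a$ give the upper bound in (21). For the lower bound, take $u$ and $t$ from (7).

First suppose that $t>a$. Then $u(1+u)=Pt(t+au)$, and either $t=1$ or $u=bP$. In both cases,
$$\Big(\frac1t-1\Big)\frac{\log K_N}N\to\frac12\Big(\frac1t-1\Big)\log(1+u).$$
Choose $q=P/(1+u)$, so that $1-atq=(1+au/t)^{-1}$. By Cramér's theorem for the chi-squared law,
$$-\frac1N\log\pi_N\to\frac12\big[u-\log(1+u)\big].$$
Hence (22) gives
$$\limsup_{N\to\infty}\Big(-\frac1N\mathcal D_{1-a}(p_0\|p_1)\Big)\le-\frac P2+\frac12\left[\frac ut-\log(1+u)+\frac1a\log\Big(1+\frac{au}t\Big)\right].\tag{24}$$
The equation for $P$ implies
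$$\frac ut=\frac{(t-a)u}{t(t+au)}+aP.$$
Therefore the right side of (24) equals $\Psi_a(P,b)-\frac{1-a}2P$, as required.

Now suppose that $t=a$. Then $a>0$, $u=bP$, and $\Psi_a(P,b)=\frac{1-a}{2a}\log(1+bP)$. Subadditivity of $w\mapsto w^a$ in (2) gives
$$\mathbb E_0L^a\le K_N^{1-a}e^{-a(1-a)NP/2},$$
which is the required bound. ∎

To complete Theorem 1, take a good code sequence with $b=1$ and $P=e^{2r}-1$. Then $R_w\to r$. By (4) and (21), the normalized difference of the two divergences tends to $\Psi_0(P,1)-r=\Gamma(r)$.

### B. Willie's Detection Performance

With $u=u_a(P)$, define
$$d_a(P)=\frac{1-a}2P-\Psi_a(P,1)=\frac12\left[P-u+\log(1+u)-\frac1a\log(1+au)\right].\tag{25}$$
The derivation of (24) with $t=1$ does not use the size of the code. Thus every sequence of inputs with $\|\mathbf x\|^2=NP$ has limiting normalized divergence at least $d_a(P)$, even if Willie retains only $\|\mathbf y\|$. This includes codes that use a secret key.

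**Corollary 3.** *A good code sequence attains the least reverse divergence $d_0(P)$ of equal-energy inputs if and only if*
$$\frac{\sigma_b^2}{\sigma_w^2}\le\frac{1+\sqrt{1+4P}}2.\tag{26}$$
*It attains the least forward divergence $\frac12[P-\log(1+P)]$ at power $P$ if and only if $\sigma_b\le\sigma_w$.*

*Proof:* The expression for $\Psi_0$ in (9) is strictly increasing in $u$ while $u(1+u)<P$. By Theorem 3, $d_0(P)$ is therefore attained exactly when $u_0(P)\le bP$. Since $P=u_0(1+u_0)$, this is (26).

If $b\ge1$, Lemma 2 and the maximum entropy bound give $R_w\to\frac12\log(1+P)$. If $b<1$, then $R\le R_w\le N^{-1}\log K_N$, so $R_w\to\frac12\log(1+bP)$. Now apply (4). ∎

Thus there is a range of noise levels in which Willie can decode the message, yet a secret key cannot lower the limiting reverse divergence of an equal-energy code. The change of regime at (26) is the analogue of freezing in the random energy model [27].

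**Corollary 4.** *Let $\sigma_b\le\sigma_w$. For every good code sequence,*
$$\lim_{N\to\infty}-\frac1N\log\xi^*=\max_{0<a<1}a\,d_a(P),$$
*and a threshold test on $\|\mathbf y\|^2$ achieves this exponent.*

*Proof:* Since $b\ge1$, Theorem 3 gives $N^{-1}\log\mathbb E_0L^a\to\psi(a):=-a\,d_a(P)$ on $(0,1)$. By (25), $\psi$ is smooth and tends to zero at both endpoints. It is negative near $0$, because $d_0(P)=\frac12[u^2-u+\log(1+u)]>0$ with $u=u_0(P)$. Hence it has an interior minimizer $a^*$, and $\psi'(a^*)=0$.

By (23), the test $\bar L\ge1$ is a threshold test on the energy. Its total error is
$$\mathbb E_0\min\{1,\bar L\}\le\mathbb E_0\bar L^{a^*}\le e^{N\psi(a^*)+o(N)},$$
where the last step uses Lemma 3 and (24) with $t=1$.

Conversely, let $Q_N$ have density proportional to $L^{a^*}p_0$. For small $|h|$,
$$\frac1N\log\mathbb E_{Q_N}L^h\to\psi(a^*+h)-\psi(a^*)=o(h).$$
Chernoff's bound then gives $Q_N(|\log L|\le N\delta)\to1$ for every $\delta>0$. Therefore
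$$\xi^*=\mathbb E_0L^{a^*}\cdot\mathbb E_{Q_N}\min\{L^{-a^*},L^{1-a^*}\}\ge e^{N\psi(a^*)-N\delta-o(N)}.$$
Letting $\delta\to0$ completes the proof. ∎

## V. Attainable Rates and Divergences

Write $d_{10}=\mathcal D(p_1\|p_0)/N$ and $d_{01}=\mathcal D(p_0\|p_1)/N$. We call a finite tuple *attainable* if it is the limit of the corresponding quantities for inputs with finite second moment and blocklengths tending to infinity.

**Theorem 4.** *Let $R\ge0$, $P=(e^{2R}-1)/b$ and $C=\frac12\log(1+P)$.*

*(a) For every $b>0$, the triple $(S,R,d_{01})$ is attainable if and only if*
$$S\ge P,\qquad0\le d_{01}\le\tfrac12S-\Psi_0(P,b).$$

*(b) For $b\ge1$, the triple $(R,d_{10},d_{01})$ is attainable if and only if*
$$d_{10}\ge\tfrac12P-C,\qquad0\le d_{01}\le d_{10}-\Gamma(C).$$

*Proof:* We first prove necessity. Part (a) follows from Theorem 2 and $P\le S$. For part (b), Lemma 2 gives $R_w\ge C$. By (4),
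$$d_{10}\ge\tfrac12(e^{2R_w}-1)-R_w\ge\tfrac12P-C.$$
Theorem 1 and the monotonicity of $\Gamma$ give the remaining inequality.

For sufficiency in (a), take a good code sequence of power $P$, or the zero codeword if $P=0$. Append one channel use carrying the fixed symbol $\sqrt{N(S-P)}$. This leaves both mutual informations unchanged and adds $N(S-P)/2$ to each KL divergence. By Theorem 3, the resulting inputs attain
$$d_{01}=d_{\max}:=\tfrac12S-\Psi_0(P,b).$$

To attain a value $d\in[0,d_{\max}]$, let Alice send the zero vector with probability $\eta=e^{-Nd}/N$, and use the preceding input otherwise. Each mutual information becomes $1-\eta$ times its former value, plus at most $\log2$. The limits of $S$, $R$ and $R_w$ are therefore unchanged.

Let $L$ be the likelihood ratio before this modification. Its logarithm is $\sqrt{NS}$-Lipschitz, so the Gaussian Poincaré inequality gives $N^{-1}\log L\to-d_{\max}$ in $L^2(p_0)$. The new reverse divergence is $-\mathbb E_0\log(\eta+(1-\eta)L)$, which is within $\log2$ of
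$$-\mathbb E_0\max\{\log\eta,\ \log((1-\eta)L)\}.$$
After normalization, it tends to $\min\{d,d_{\max}\}=d$.

For sufficiency in (b), use the same construction with $S=2(d_{10}+C)\ge P$. Since $b\ge1$, we have $R_w\to C$ as in Corollary 3, and (4) gives the required forward divergence. Finally, $\Psi_0(P,b)=\Gamma(C)+C$, so $d_{\max}=d_{10}-\Gamma(C)$. ∎

## VI. Numerical Results

Table I evaluates the closed forms above for $\sigma_b=\sigma_w$. At each power, Gaussian signalling and good codes have the same limiting rate and the same limiting forward divergence.

**Table I. Rates and divergences, in nats per channel use**

| $P$ | $R$ | $d_{10}$ | $d_{01}$, Gaussian | $d_{01}$, good codes | Difference, Gaussian | Least difference $\Gamma(R)$ |
|---|---|---|---|---|---|---|
| −10 dB | 0.04766 | 0.002345 | 0.002201 | 0.002218 | 0.000144 | 0.000127 |
| 0 dB | 0.3466 | 0.1534 | 0.0966 | 0.1226 | 0.0569 | 0.0309 |
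| 10 dB | 1.199 | 3.801 | 0.744 | 2.953 | 3.057 | 0.848 |

Gaussian signalling predicts the forward divergence of a good code exactly, but it understates the reverse divergence. The value for good codes is about 27% larger at 0 dB, the power used in the skew-normal example of [1], and almost four times as large at 10 dB. The discrepancy becomes small at low power, in agreement with Corollary 1. At the three powers shown, condition (26) allows Bob's noise to exceed Willie's by about 0.4 dB, 2.1 dB and 5.7 dB.

## VII. Conclusion

In this work, we proved that over AWGN channels the forward KL divergence exceeds the reverse one by at least $N\Gamma(R_w)$, for every input with finite second moment. Capacity-achieving equal-energy codes attain this bound to first order in the blocklength. With a deterministic offset added, they also asymptotically maximize every reverse Rényi divergence of order in $(0,1]$ at a given power and rate.

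Two questions remain open. We have not identified the extremal inputs at a fixed blocklength. When Bob is noisier than Willie, Theorem 4(a) gives the region of power, rate and reverse divergence, but we have not determined the joint region of the rate and both KL divergences.
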